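# Pooled Group Policy Gradient: Sublinear Group Sizes for Time-Indexed Policies with Outcome Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce Pooled GPG, a critic-free estimator that passes returns between rollouts whenever they share a bin. Group baselines can need a number of rollouts proportional to the horizon $T$ to estimate a policy gradient. Learning a critic can need a number proportional to the number $S$ of states per step. We show that both costs are avoidable for policies with bounded scores and separate parameters at each step. In every finite MDP with an outcome reward in $[0,1]$, $N$ rollouts give mean squared error $O(\sqrt S\,N^{-3/4}\log^5(NT))$. Up to logarithmic factors, $S^{2/3}$ rollouts therefore reach any fixed accuracy, with no mixing or coverage assumption. For long horizons, every estimator needs $\Omega(\sqrt{S/\log S})$ rollouts in the worst case. If in addition all transition probabilities are at most $S^{-1/2}$, the minimax error is $\sqrt S/N$ up to logarithms for $N\ge\sqrt S$. For general MDPs and arbitrary bins, we prove a bound in which the time between meetings of rollouts replaces the horizon, plus a term for the variation of the value function within bins.

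## 1 Introduction

Policy gradient methods must decide which actions in a long trajectory caused its return. PPO [2] does this with a learned critic. GRPO [4] drops the critic and compares rollouts within a group. Chen, Zhang, Zhong and Antonova [1] carried this idea to general Markov Decision Processes (MDPs). Their Group Policy Gradient (GPG) averages returns over bins of states, and they proved it consistent as the group size $N$ grows.

Consistency does not say how large a group must be to do the work of a critic. The two standard approaches give discouraging answers. A baseline leaves the noise of all later steps in the return, so $N$ may have to grow with the horizon $T$, an effect also reported for language agents [7]. A critic removes this noise, but without further structure it cannot be learned until most of the $S$ states at each step have been seen.

We show that the gradient can be estimated with far fewer rollouts than either approach suggests. The statements below are for time-indexed policies with bounded scores. Parameter sharing multiplies the upper bounds by a factor $\lambda$ defined in Section 2.1. Our contributions are:

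- **A bound for general MDPs.** We change only the advantage computation of GPG. The resulting error depends on how often rollouts meet and on how much values vary within bins, with no explicit dependence on $T$ (Prop 1).
- **Sublinear group size.** In every finite MDP with a bounded outcome reward, $S^{2/3}$ rollouts suffice for any fixed accuracy, up to factors logarithmic in $S$ and $T$ (Prop 2). This is our main result.
- **Lower bounds for all estimators.** For long horizons, about $\sqrt S$ rollouts are necessary (Prop 3). This is tight up to logarithms when transitions are diffuse. For unrestricted transitions, the gap between the exponents $1/2$ and $2/3$ remains open.

## 2 Background

### 2.1 Notations and Conventions

An episode has $T\ge2$ steps, and states record the time. At step $t$ the agent draws $a_t\sim\pi_\theta(\cdot|s_t)$. The environment then draws a bounded reward $r_t$ and the next state from a law depending on $(s_t,a_t)$. The state $s_1$ is fixed; a random start is modelled by one extra step. An *outcome reward* has $r_t=0$ for $t<T$.

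Write $R=\sum_t r_t$ and $\eta=\mathbb E R$. Let $V_t$ be the value function of $\pi_\theta$, with $V_{T+1}=0$. The score and the TD error are

$$g_t=\nabla_\theta\log\pi_\theta(a_t|s_t),\qquad \delta_t=r_t+V_{t+1}(s_{t+1})-V_t(s_t).$$

Both have mean zero given the history up to $s_t$. We use the standard identities

$$\nabla\eta=\sum_t\mathbb E[g_t\delta_t],\qquad \sigma^2:=\operatorname{Var}R=\sum_t\sigma_t^2,\quad\text{where }\sigma_t^2=\mathbb E\delta_t^2 .$$

A group consists of $N\ge3$ independent rollouts of $\pi_\theta$, indexed by superscripts. Norms are Euclidean, and $C,c>0$ denote universal constants.

**Assumption 1.** There are positive semidefinite matrices $\Sigma_t$ such that $g_tg_t^\top\preceq\Sigma_t$ for all states and actions, and $\sum_t\Sigma_t\preceq\lambda I$.

Call a policy *time-indexed* if each step has its own block of parameters and $\|g_t\|\le1$. Then $\lambda=1$, whatever the horizon and the size of the blocks. If $\|g_t\|\le 1$ and each parameter is used in at most $p$ steps, we may take $\lambda=p$. With full sharing $\lambda$ can equal $T$, and our worst-case bounds then give no improvement over REINFORCE.

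### 2.2 Advantage Estimation and Baselines

GPG returns $N^{-1}\sum_{i,t}g_t^i\hat A_t^i$. Here $\hat A_t^i$ is the return from step $t$ minus the mean first-visit return in the bin $f(s_t^i)$. Three simple calculations provide benchmarks.

**A baseline can need $N\gtrsim T$.** Take one state per step, fair actions $a_t=\pm1$ with $g_t=a_te_t$, and a fair coin as the outcome reward. Then $\lambda=1$. For every binning function, GPG has mean squared error (MSE) $T(N-1)/(4N^2)$. Using the true value function as the baseline gives $T/(4N)$.

**A perfect critic removes $T$.** The estimator $N^{-1}\sum_{i,t}g_t^i\delta_t^i$ is one-step GAE [3] with exact values. Its MSE is at most $\lambda\sigma^2/N$.

**Learning a critic can need $N\gtrsim S$.** Let $s_2$ be uniform on $S$ states whose values are independent random bits. If $N\le S/2$, at least half the states are unseen, so every estimate of $V_2$ has MSE at least $1/8$.

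### 2.3 Other Group-based RL Algorithms

GiGPO [6] compares rollouts at shared states. GAGPO [8], GraphGPO [9] and CREBO [10] also propagate credit through those states, so merging rollouts is not new. Zhou et al. [11] analyze the GRPO gradient as a U-statistic.

Cramér–Rao bounds for policy gradients appear in [14, 15], and Ni et al. [16] give finite-sample bounds. These results concern samples large enough to estimate the value functions.

The closest idea is due to Cheikhi and Russo [17]. They bound the asymptotic error of TD estimates of value differences by a trajectory crossing time in place of the horizon. We use meetings within one finite group, which may miss almost all states. We know of no earlier gradient bound for arbitrary finite MDPs that is both sublinear in $S$ and polylogarithmic in $T$.

## 3 Pooled Group Policy Gradient

We first define the estimator and a multiscale version of it. We then state their guarantees.

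### 3.1 The Pooled GPG Method

Given a binning function $f$, let $B_t(i)=\{j:f(s_t^j)=f(s_t^i)\}$. Rollout $i$ has a *meeting* at step $t$ if $|B_t(i)|\ge2$. Let $u_t(i)\le t$ be the step of its latest meeting, which exists because all rollouts meet at step 1. Given a *hold length* $\ell\ge1$, rollout $i$ is *lonely* at $t$ if $t-u_t(i)\ge\ell$.

**Algorithm 1: Pooled GPG** (inputs: a group, $f$ and $\ell$)

1. Set $Y_T^i=r_T^i$. For $t=T-1,\dots,1$, set $Y_t^i=r_t^i+\operatorname{mean}\{Y_{t+1}^j:j\in B_{t+1}(i)\}$.
2. If $i$ is lonely at $t$, set $\hat A_t^i=0$. Otherwise, with $u=u_t(i)$, set
$$\hat A_t^i=Y_u^i-\operatorname{mean}\{Y_u^j:j\in B_u(i),\ j\ne i\}.$$
3. Return $\hat g^{\ell}=N^{-1}\sum_{i,t}g_t^i\hat A_t^i$.

Given the bins, computing the advantages takes $O(NT)$ operations. A short hold discards the signal at lonely steps, while a long hold adds noise. The next algorithm uses long holds only at the few steps where they matter.

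**Algorithm 2: Multiscale Pooled GPG** (time-indexed policy, at most $S$ states per step)

1. Set $q=\lceil16\log(2NT)\rceil$, $n=\lfloor N/q\rfloor$, $k=\lceil S^{1/2}n^{1/4}\rceil$ and $J=\lceil\log_2T\rceil$. If $n<3$, return $0$.
2. Form $q$ disjoint subgroups of size $n$. On each, run Algorithm 1 with $f(s)=s$ and $\ell=2^j$, for $j=0,\dots,J$.
3. For each $j$ and each parameter block $t$, let $x_t^j$ be the median of the $q$ estimates. This is the estimate at the centre of the smallest ball containing more than half of them.
4. Cut the steps into consecutive windows of length $2^j$, the last possibly shorter. Let $H_j$ keep the $3k$ blocks of largest norm in each window and set the others to zero.
5. Return the projection of $x^0+\sum_{j=1}^JH_j(x^j-x^{j-1})$ onto the unit ball.

For other policies satisfying Assumption 1 with known $\Sigma_t$, apply Algorithm 2 after the change of variables in Appendix A.

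**Relation to GRPO and TD Learning:** If rollouts meet only at step 1 and $\ell=T$, Algorithm 1 is the leave-one-out form [5] of GRPO without normalization. In general it restarts that comparison at every meeting. Step 1 is batch TD evaluation on the bins [12, 13]. Nothing is carried from one group to the next.

### 3.2 Theoretical Guarantees of Pooled GPG

Two quantities measure whether a binning is too fine or too coarse.

- Let $m_\ell$ be the maximum over $t$ of the probability that a rollout meets none of $N-2$ independent others during steps $\max(1,t-\ell+1),\dots,t$.
- Let $\kappa=\sum_t\mathbb E\big[(V_t(s_t^1)-\operatorname{mean}_{j\in B_t(1)}V_t(s_t^j))^2\big]$.

Since means minimize squared error, $\kappa$ is at most the total squared error of the best critic that is constant on bins. In particular $\kappa=0$ when $f(s)=s$.

**Prop 1.** *Suppose Assumption 1 holds. Put $\Lambda=\log N$ if $\ell=1$, and $\Lambda=\log^2N$ otherwise.*

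**(i)** *For every MDP, binning function and hold length,*
$$\mathbb E\|\hat g^\ell-\nabla\eta\|^2\le C\lambda\Big(\sigma^2\frac{\ell\Lambda}{N}+\sigma^2m_\ell+\ell\kappa\Big).$$

**(ii)** *If there are at most $S$ bins per step, then*
$$\mathbb E\|\hat g^1-\nabla\eta\|^2\le C\lambda\Big(\sigma^2\frac{S+\log N}{N}+\kappa\Big).$$

**(iii)** *Suppose the MDP has at most $S$ states per step and is* diffuse*, meaning that $P(s'|s,a)\le S^{-1/2}$ at all steps before $T$. With $f(s)=s$ and $\ell=\lceil\sqrt S/(2\log N)\rceil$,*
$$\mathbb E\|\hat g^\ell-\nabla\eta\|^2\le C\lambda\sigma^2\,\frac{\sqrt S\log N+\log^2N}{N}.$$

**Proof Sketch:** We expand the estimator in the true TD errors. Each error is multiplied by an average of earlier scores, an empirical form of the expected eligibility trace [18]. This average is the mean of a martingale along a random walk through the group, conditioned on the rollout where the walk ends. That event has probability exactly $1/N$. The argument behind the level-1 inequality [19, 20] then bounds the trace deterministically, however long the walk is. The full proof is in Appendix A.

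Part (iii) requires rollouts to separate quickly after meeting. Without this, most rollouts can stay lonely forever while a few meet repeatedly. Our main result needs no such condition.

**Prop 2.** *Consider any MDP with at most $S$ states per step and an outcome reward in $[0,1]$. Suppose Assumption 1 holds with known $\Sigma_t$. The output $\hat g$ of Algorithm 2 satisfies*
$$\mathbb E\|\hat g-\nabla\eta\|^2\le C\lambda\Big(\frac{S^2}{N^3}\Big)^{1/4}\log^5(NT).$$

**Proof Sketch:** The difference between the values of two rollouts is a martingale that vanishes whenever they meet. A discrete form of Tanaka's formula therefore limits how often they can meet at steps that affect the value. On the other hand, having only $S$ states forces many meetings on average. Together these facts show that the gradient lost at lonely steps is concentrated on a few steps of each window. Thresholding [22] recovers it one scale at a time. The full proof is in Appendix B.

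A standard hold-out argument, given in Appendix C, lets a second group choose the bins.

**Corollary:** Suppose Assumption 1 holds and $R\in[0,1]$. Let $\hat g_1,\dots,\hat g_M$ be any estimates computed from one group, for example GPG and Pooled GPG with several choices of $(f,\ell)$. Let $\hat g$ be the one nearest to the REINFORCE estimate $N^{-1}\sum_iR^i\sum_tg_t^i$ of an independent group. Then
$$\mathbb E\|\hat g-\nabla\eta\|^2\le2\min_j\mathbb E\|\hat g_j-\nabla\eta\|^2+C\lambda\log(2M)/N.$$

## 4 Lower Bounds

The next result applies to every estimator computed from $N$ independent on-policy rollouts, including those that fit a critic or a model. The policy is $\pi_\theta(a|s_t)\propto e^{\theta_ta}$ with $a=\pm1$, evaluated at $\theta=0$. Thus $g_t=a_te_t$ and $\lambda=1$. The reward is a binary outcome.

**Prop 3.**

**(i)** *Let $S\ge C$ and $T\ge C(N+\sqrt S)$. Every estimator has MSE at least $c\min\{1,\sqrt{S/\log S}/N\}$ on some diffuse MDP with at most $S$ states per step.*

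**(ii)** *Let $T>N\lceil\log_2 (2N)\rceil$. Every estimator has MSE at least $c\log N/N$ on some deterministic MDP with at most four states per step.*

Part (i) matches Prop 1(iii) up to logarithms when $N\ge\sqrt S$. Part (ii) shows that the term $\log N$ in Prop 1(ii) is necessary. A perfect critic has MSE at most $1/N$ on the same MDPs. So for a fixed $S\ge4$ and unrestricted horizon, the rate without a critic exceeds this benchmark by a factor of exactly order $\log N$. Appendix D gives the environments and proofs.

## 5 Conclusion

For time-indexed policies and bounded outcome rewards, a group can estimate a long-horizon policy gradient with too few rollouts to learn a critic. It does so by using bins to pass returns between rollouts as well as to form baselines. Up to logarithms, the required group size is $\sqrt S$ for diffuse MDPs and lies between $\sqrt S$ and $S^{2/3}$ in general.

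Our results concern the absolute error of one gradient estimate. They do not cover multi-epoch clipped updates, and we report no experiments. Closing the gap in the exponent and finding useful bounds for fully shared parameters are natural next steps.

## References

[1] J. Chen, Z. Zhang, H. Zhong, R. Antonova. Group Policy Gradient. arXiv:2510.03679, 2025.

[2] J. Schulman et al. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.

[3] J. Schulman et al. High-dimensional continuous control using generalized advantage estimation. ICLR, 2016.

[4] Z. Shao et al. DeepSeekMath. arXiv:2402.03300, 2024.

[5] W. Kool, H. van Hoof, M. Welling. Buy 4 REINFORCE samples, get a baseline for free! ICLR Workshop, 2019.

[6] L. Feng et al. Group-in-group policy optimization for LLM agent training. 2025.

[7] J. Wei et al. To critic or not to critic. arXiv:2611.32013, 2026.

[8] S. Zhu et al. GAGPO: Generalized advantage grouped policy optimization. arXiv:2605.13217, 2026.

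[9] X. Cheng et al. Beyond trajectory-level attribution: Graph-based credit assignment for agentic reinforcement learning. arXiv:2605.26684, 2026.

[10] Y. Ren et al. CREBO: Cross-rollout empirical Bellman optimization for long-horizon agentic reinforcement learning. arXiv:2609.35082, 2026.

[11] H. Zhou et al. Demystifying group relative policy optimization: Its policy gradient is a U-statistic. arXiv:2603.01162, 2026.

[12] R. Sutton. Learning to predict by the methods of temporal differences. Machine Learning, 1988.

[13] S. Grünewälder, K. Obermayer. The optimal unbiased value estimator and its relation to LSTD, TD and MC. Machine Learning, 2011.

[14] J. Huang, N. Jiang. From importance sampling to doubly robust policy gradient. ICML, 2020.

[15] N. Kallus, M. Uehara. Statistically efficient off-policy policy gradients. ICML, 2020.

[16] C. Ni et al. Optimal estimation of policy gradient via double fitted iteration. ICML, 2022.

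[17] D. Cheikhi, D. Russo. On the statistical benefits of temporal difference learning. ICML, 2023.

[18] H. van Hasselt et al. Expected eligibility traces. AAAI, 2021.

[19] M. Talagrand. How much are increasing sets positively correlated? Combinatorica, 1996.

[20] L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.

[21] D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. JMLR, 2016.

[22] D. Donoho, I. Johnstone. Ideal spatial adaptation by wavelet shrinkage. Biometrika, 1994.

## A Formal Statement and Proof of Prop 1

**Technical Conditions:** It suffices to treat scores of norm at most 1 that lie in orthogonal blocks, one for each step. To see this, replace $g_t$ by $(\Sigma_t^{+})^{1/2}g_t$, placed in its own block, where $+$ denotes the pseudoinverse. This vector is conditionally centred and has norm at most 1. The map $(x_t)_t\mapsto\sum_t\Sigma_t^{1/2}x_t$ has operator norm at most $\sqrt\lambda$, and it recovers both $\nabla\eta$ and $\hat g^\ell$. We work in the block setting in Appendices A and B.

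Let $\mathcal F_t$ be the history of the whole group up to and including the states at step $t$. Given $\mathcal F_t$, the pairs $(g_t^i,\delta_t^i)$ are independent and centred. Define
$$h_t(s)=\mathbb E[g_t\delta_t\mid s_t=s],\qquad\rho_t(s)=\mathbb E[\,|\delta_t|\mid s_t=s].$$
Then $\|h_t\|\le\rho_t$ and $\mathbb E\rho_t(s_t)^2\le\sigma_t^2$. Let $L_t^i$ indicate that $i$ is lonely at $t$, and define $\xi$ and $b=\sum_t b_t$ by
$$\hat g^\ell-\nabla\eta=\xi-b,\qquad b_t=\frac1N\sum_iL_t^ih_t(s_t^i).\tag{1}$$

**Lemma 4.** *Let $A$ be a fixed set of steps with at most $k\ge1$ elements among any $\ell$ consecutive steps. Then*
$$\sum_{t\in A}\mathbb E\|\xi_t\|^2\le Ck(\Lambda\sigma^2/N+\kappa).$$

**Proof:** Restricting to the blocks in $A$ is the same as setting $g_t=0$ for $t\notin A$, so we do this. Define the *segment* $(u,i)$ as the set of $t\in A$ with $u_t(i)=u$ and $t<u+\ell$. It has at most $k$ elements. Let $z_u^i$ be the sum of $g_t^i$ over the segment.

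*Step 1: Expansion.* Regard $Y_t$, $\delta_t$ and $v_t=(V_t(s_t^i))_i$ as vectors in $\mathbb R^N$. Let $\Pi_t$ average over the bins at step $t$. It is an orthogonal projection and is doubly stochastic.

Let $D_t$ equal $\frac{p}{p-1}(I-\Pi_t)$ on each bin with $p\ge2$ members, and $0$ on singletons. Then $D_t$ is symmetric, $\|D_ty\|\le2\|(I-\Pi_t)y\|$, and
$$N\hat g^\ell=\sum_{u,i}z_u^i(D_uY_u)_i.$$

Put $P_{u,t}=\Pi_{u+1}\cdots\Pi_t$, with $P_{u,u}=I$, and $K_{u,t}=D_uP_{u,t}$. Both are $\mathcal F_t$-measurable. Put $\varepsilon_t=(\Pi_t-I)v_t$, and define $\varphi_T=0$ and $\varphi_u=\varepsilon_{u+1}+\Pi_{u+1}\varphi_{u+1}$. We have $Y_T-v_T=\delta_T$ and
$$Y_u-v_u=\delta_u+\varepsilon_{u+1}+\Pi_{u+1}(Y_{u+1}-v_{u+1}).$$
Unrolling this recursion gives
$$N\hat g^\ell=\sum_{u,i}z_u^i\sum_{t\ge u}(K_{u,t}\delta_t)_i+\sum_{u,i}z_u^i\big(D_u(v_u+\varphi_u)\big)_i.\tag{2}$$

Let $y_u$ be column $j$ of $P_{u,t}$. Since $y_{u-1}=\Pi_uy_u$, Pythagoras gives $\sum_{u\le t}\|(I-\Pi_u)y_u\|^2\le\|y_t\|^2=1$. Hence
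$$\sum_{u\le t}\sum_iK_{u,t}(i,j)^2\le4\qquad\text{for all }t,j.\tag{3}$$

*Step 2: Binning error.* The vector $\varepsilon_{u+1}$ is orthogonal to the range of $\Pi_{u+1}$, so
$$\|\varphi_u\|^2=\|\varepsilon_{u+1}\|^2+\|\varphi_{u+1}\|^2-\|(I-\Pi_{u+1})\varphi_{u+1}\|^2.$$
Summing over $u$ gives $\sum_u\|(I-\Pi_u)\varphi_u\|^2\le\sum_u\|\varepsilon_u\|^2$. Therefore
$$\sum_u\|D_u(v_u+\varphi_u)\|^2\le16\sum_u\|\varepsilon_u\|^2,$$
and the right side has mean $16N\kappa$.

For any unit vector $x$, Cauchy–Schwarz within segments gives $\sum_{u,i}\langle x,z_u^i\rangle^2\le kN$. A second use of Cauchy–Schwarz shows that the last sum in (2) has second moment at most $16kN^2\kappa$.

The first sum in (2) consists of products of a score and a TD error. We split it according to which of the two comes first.

*Step 3: The score comes first.* These terms add up to $\sum_{t,j}w_t^j\delta_t^j$, where
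$$w_t^j=\sum_{u\le t}\sum_iK_{u,t}(i,j)\,z_{u,t}^i$$
and $z_{u,t}^i$ is the part of $z_u^i$ from steps before $t$. The vector $w_t^j$ is $\mathcal F_t$-measurable. We claim that, for all data,
$$\|w_t^j\|^2\le25k\Lambda.\tag{4}$$

Fix the data and a unit vector $x=(x_1,\dots,x_T)$. Define an auxiliary walk by taking $I_0$ uniform on the rollouts and $I_u$ uniform on $B_u(I_{u-1})$. Every $I_u$ is uniform, and $\mathbb P(I_u=i\mid I_t=j)=P_{u,t}(i,j)$.

Let $X_u=\frac{p}{p-1}\langle x,z_{u,t}^{I_u}\rangle$ if $p=|B_u(I_{u-1})|\ge2$, and $X_u=0$ otherwise. Put
$$W=\sum_{u\le t}\big(X_u-\mathbb E[X_u\mid I_0,\dots,I_{u-1}]\big).$$
Since $D_u$ is symmetric, $\langle x,w_t^j\rangle=\mathbb E[W\mid I_t=j]$. The event $I_t=j$ has probability $1/N$, so Jensen's inequality gives
$$\beta\langle x,w_t^j\rangle\le\log N+\log\mathbb Ee^{\beta W}\qquad(\beta>0).\tag{5}$$

If a step $t'<t$ lies in segment $(u,I_u)$, then rollout $I_u$ is alone at steps $u+1,\dots,t'$. Hence $I_{t'}=I_u$ and $u=u_{t'}(I_{t'})$. So each step contributes to at most one $X_u$, and $\sum_uX_u^2\le4k$ on every path.

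Take $\beta=1/(4\sqrt k)$, so that $|\beta X_u|\le1/2$. For $|y|\le1/2$ we have $e^{y-y^2}\le1+y$. Thus, given the past of the walk,
$$\mathbb Ee^{\beta X_u-\beta^2X_u^2}\le1+\beta\,\mathbb EX_u\le e^{\beta\,\mathbb EX_u}.$$
Iterating gives $\mathbb Ee^{\beta W}\le e^{4k\beta^2}=e^{1/4}$. By (5), $\|w_t^j\|\le4\sqrt k(\log N+\frac14)\le5\sqrt k\log N$.

If $\ell=1$, then $|X_u|\le2\|x_u\|$. Hoeffding's lemma gives $\mathbb Ee^{\beta W}\le e^{2\beta^2}$ for every $\beta$, and (5) improves to $\|w_t^j\|^2\le8\log N$. This proves (4).

The terms $w_t^j\delta_t^j$ are orthogonal in $L^2$. Their sum therefore has second moment at most $25k\Lambda N\sigma^2$.

*Step 4: The TD error comes first.* For each $(u,i)$, the process $M_{u,i}(t')=\sum_{u\le t<t'}(K_{u,t}\delta_t)_i$ is a martingale. The terms in question are $g_{t'}^iM_{u,i}(t')$ for $t'$ in segment $(u,i)$. They are orthogonal in $L^2$, because their coefficients are $\mathcal F_{t'}$-measurable. By Doob's inequality and (3), their sum has second moment at most
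$$k\sum_{u,i}\mathbb E\max_{t'}M_{u,i}(t')^2\le4k\sum_{t,j}\mathbb E\Big[(\delta_t^j)^2\sum_{u\le t}\sum_iK_{u,t}(i,j)^2\Big]\le16kN\sigma^2.$$

*Step 5: Equal times.* At step $t$ these terms are $\sum_{i,j}\alpha_{ij}g_t^i\delta_t^j$, where $\alpha_{ij}=(1-L_t^i)K_{u_t(i),t}(i,j)$. Rollout $i$ is alone at steps $u_t(i)+1,\dots,t$, so $\alpha_{ii}=1-L_t^i$. By (3), $\sum_i\alpha_{ij}^2\le4$.

Write $h^i=h_t(s_t^i)$ and $\nu_i=\mathbb E[(\delta_t^i)^2\mid\mathcal F_t]\ge\|h^i\|^2$. By conditional independence, the off-diagonal part has conditional second moment at most
$$\sum_{i\ne j}\big(\alpha_{ij}^2\nu_j+|\alpha_{ij}\alpha_{ji}|\sqrt{\nu_i\nu_j}\big)\le8\sum_j\nu_j.$$
The diagonal part equals
$$N\big((\nabla\eta)_t-b_t\big)+\sum_i(1-L_t^i)(g_t^i\delta_t^i-h^i)+\sum_i(h^i-\mathbb Eh^i).$$
Each of the last two sums has second moment at most $N\sigma_t^2$, and different steps lie in different blocks.

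Thus $N\xi$ is a sum of six terms, each with second moment at most $Ck(\Lambda N\sigma^2+N^2\kappa)$. $\square$

**Proof of (i):** Let $\mathcal G$ be generated by rollouts $3,\dots,N$. Let $L_t'$ indicate that rollout 1 meets none of them during steps $\max(1,t-\ell+1),\dots,t$. Then $L_t^1\le L_t'$, and the same holds for rollout 2. Rollouts 1 and 2 are independent and identically distributed given $\mathcal G$. Expanding the square therefore gives
$$\mathbb E\|b_t\|^2\le\frac{\sigma_t^2}{N}+\mathbb E\Big[\mathbb E[L_t'\rho_t(s_t^1)\mid\mathcal G]^2\Big].\tag{6}$$
By Cauchy–Schwarz, the last term is at most $m_\ell\sigma_t^2$. Sum over $t$, and combine with (1) and Lemma 4 for $A=\{1,\dots,T\}$ and $k=\ell$.

**Proof of (ii):** A bin of probability $p$ contributes $p(1-p)^{N-2}\le1/(N-1)$ to the probability defining $m_1$. Hence $m_1\le S/(N-1)$.

**Proof of (iii):** Let $d_t$ be the law of $s_t$. Fix $\ell$ consecutive steps that exclude step 1, and condition on one rollout $(s_t)$. Let $p$ be the probability that an independent rollout meets it during these steps.

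Given a meeting at $t$, the probability of a later meeting within these steps is at most $(\ell-1)/\sqrt S\le1/2$. Decomposing by the last meeting gives $p\ge\frac12\sum_td_t(s_t)$. By the inequality between harmonic and arithmetic means,
$$(1-p)^{N-2}\le\frac1{(N-1)p}\le\frac{2}{(N-1)\ell^2}\sum_t\frac1{d_t(s_t)}.$$
Since $\mathbb E[1/d_t(s_t)]\le S$, we get $m_\ell\le2S/((N-1)\ell)$. Substituting this into (i) completes the proof. $\square$

## B Proof of Prop 2

We apply Appendix A to a subgroup of size $n\ge3$ with $f(s)=s$, so that $\kappa=0$. Again $d_t$ is the law of $s_t$.

**Lemma 5.** *Assume an outcome reward and at most $S$ states per step. Let $U$ be an interval of at most $\ell$ steps, and put $Q=\sum_{t\in U}\sigma_t^2$. Let $U^*$ consist of the $k$ steps of $U$ with the largest $\sigma_t^2$, or all of $U$ if $|U|<k$. Then*
$$\sum_{t\in U\setminus U^*}\mathbb E\|b_t\|^2\le\frac Qn+CQ\Big(\frac{S^2}{n^2k}\Big)^{1/3}.$$

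**Proof:** Write $U=\{t_0,\dots,t_1\}$ and $\gamma_t=\mathbb E[L_t'\,d_t(s_t^1)\rho_t(s_t^1)]$. We first show that
$$(n-1)\sum_{t\in U}\gamma_t\le\sqrt{2Q}.\tag{7}$$

Let $E_{j,t}$ be the event that rollout 1 meets rollout $j$ at step $t$, and meets no rollout other than $j$ during $t_0,\dots,t$. Given all the other rollouts, rollout 2 occupies $s_t^1$ with probability $d_t(s_t^1)$. Hence $\gamma_t\le\mathbb E[\mathbf 1_{E_{2,t}}\rho_t(s_t^1)]$. By symmetry the same holds for every $j\ge2$.

Let $\tau$ be the first step of $U$ at which rollout 1 has a meeting, with $\tau=\infty$ if there is none. Let $j^*$ be the least index it meets at that step. For fixed $t$ the events $E_{j,t}$ are disjoint, and $E_{j,t}$ implies $\tau\le t$ and $j^*=j$. Summing over $j$ gives
$$(n-1)\gamma_t\le\mathbb E\big[\mathbf 1\{\tau\le t,\ s_t^{j^*}=s_t^1\}\,\rho_t(s_t^1)\big].\tag{8}$$

Consider the martingale $X_t=\sum_{\tau\le u<t}(\delta_u^1-\delta_u^{j^*})$. No reward is paid before step $T$, so $X_t=V_t(s_t^1)-V_t(s_t^{j^*})$ for $\tau\le t\le T$. In particular $X_t=0$ on the event in (8). On that event, independence and Jensen's inequality give
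$$\mathbb E\big[|X_{t+1}|-|X_t|\mid\mathcal F_t\big]=\mathbb E\big[|\delta_t^1-\delta_t^{j^*}|\mid\mathcal F_t\big]\ge\rho_t(s_t^1).$$
Off that event, the left side is nonnegative because $|X|$ is a submartingale. Hence $(n-1)\sum_{t\in U}\gamma_t\le\mathbb E|X_{t_1+1}|$.

The two rollouts share a state at $\tau$, so their futures have the same law given $\mathcal F_\tau$. Therefore
$$\mathbb EX_{t_1+1}^2=2\,\mathbb E\sum_{\tau\le t\le t_1}(\delta_t^1)^2\le2Q,$$
which proves (7).

Next write $L_t'\rho_t=(L_t'd_t\rho_t)^{1/3}(1/d_t)^{1/3}(\rho_t^2)^{1/3}$. Hölder's inequality gives
$$\mathbb E[L_t'\rho_t\mid\mathcal G]^3\le\mathbb E[L_t'd_t\rho_t\mid\mathcal G]\cdot S\sigma_t^2.$$
By Jensen's inequality, the last term of (6) is then at most $(S\sigma_t^2\gamma_t)^{2/3}$. For $t\notin U^*$ we have $\sigma_t^2\le Q/k$. A second use of Hölder's inequality gives
$$\sum_{t\in U\setminus U^*}(S\sigma_t^2\gamma_t)^{2/3}\le S^{2/3}\Big(\frac Qk\Big)^{1/3}\Big(\sum_{t\in U}\gamma_t\Big)^{2/3}Q^{1/3}.$$
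Substituting (7) proves the lemma. $\square$

**Proof of Prop 2:** In the block setting $\|\nabla\eta\|\le\sigma\le1$. If $n<3$, then $N\le C\log(NT)$ and the bound is trivial. Otherwise put
$$\Delta=\frac{k\log^2n}{n}+\Big(\frac{S^2}{n^2k}\Big)^{1/3}\le CS^{1/2}n^{-3/4}\log^2n.$$

*Step 1: Medians.* Let $e_t^j$ be the MSE of block $t$ of one subgroup's estimate with $\ell=2^j$. We use the usual median argument [21]. By the inequalities of Markov and Hoeffding, more than half of the $q$ estimates lie within $2(e_t^j)^{1/2}$ of $(\nabla\eta)_t$, except with probability $e^{-q/8}$.

In that case the ball chosen by the algorithm has radius at most $4(e_t^j)^{1/2}$ and contains one of these estimates. By a union bound, with probability at least $1-1/N$,
$$\|x_t^j-(\nabla\eta)_t\|^2\le36e_t^j\qquad\text{for all }t,j.\tag{9}$$
We work on this event.

*Step 2: A sparse part and a small part.* For $j<J$, let $A_j$ be the union of the sets $U^*$ over the windows $U$ of scale $2^j$. Note that $A_0$ contains every step. Let $A_J=\emptyset$. At scale $J$ no rollout is ever lonely, so $b=0$. Write
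$$x^j-\nabla\eta=p^j+z^j,$$
where $p^j$ is supported on $A_j$ and $z^j$ on its complement. Then $z^0=0$ and $p^J=0$.

Let $A$ be any set with at most $12k$ elements among any $2^j$ consecutive steps. By (1), (9) and Lemmas 4 and 5,
$$\sum_{t\in A}\|z_t^j\|^2\le36\sum_{t\in A\setminus A_j}e_t^j\le C\Delta.\tag{10}$$
The numbers $e_t^j$ are deterministic, so (10) holds for all such $A$ at once.

*Step 3: Thresholding.* Fix $j\ge1$. Put $p=p^j-p^{j-1}$ and $z=z^j-z^{j-1}$, so that $x^j-x^{j-1}=p+z$. The vector $p$ has at most $3k$ nonzero blocks in each window of scale $2^j$. Among all vectors with this property, $\hat p=H_j(p+z)$ is nearest to $p+z$. Comparing it with $p$ gives
$$\|\hat p-p\|^2\le2\langle z,\hat p-p\rangle.$$
The support of $\hat p-p$ has at most $6k$ elements per window, and so at most $12k$ among any $2^j$ consecutive steps. Applying (10) at scales $j$ and $j-1$ gives $\|\hat p-p\|\le C\sqrt\Delta$.

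*Step 4: Summing the scales.* The sparse parts telescope:
$$x^0+\sum_{j=1}^J(p^j-p^{j-1})=\nabla\eta+z^0+p^J=\nabla\eta.$$
So the error before projection is at most $CJ\sqrt\Delta$, and projection does not increase it. When (9) fails, the squared error is at most 4. The MSE is therefore at most $CJ^2\Delta+4/N$. Since $n\ge N/(2q)$, this is at most $CS^{1/2}N^{-3/4}\log^5(NT)$. $\square$

## C Proof of the Corollary

Let $\zeta$ be the error of the REINFORCE estimate. For a unit vector $x$, Azuma's inequality and $|R|\le1$ give
$$\mathbb P\Big(\Big|R\sum_t\langle x,g_t\rangle\Big|>y\Big)\le2e^{-y^2/(2\lambda)}.$$
Hence $\langle x,\zeta\rangle$ is sub-Gaussian with variance proxy $C\lambda/N$.

Condition on the first group, and let $\hat g_*$ be the candidate nearest to $\nabla\eta$. Let $Z$ be the maximum of $|\langle x,\zeta\rangle|$ over the unit vectors pointing from $\hat g_*$ to the other candidates. Then $\mathbb EZ^2\le C\lambda\log(2M)/N$.

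Let $e$ and $e_*$ be the distances of $\hat g$ and $\hat g_*$ from $\nabla\eta$. The selection rule gives
$$e^2-e_*^2\le2\langle\zeta,\hat g-\hat g_*\rangle\le2Z(e+e_*).$$
So $e\le e_*+2Z$. Squaring and taking expectations proves the claim. $\square$

## D Environments and Proof of Prop 3

In both parts we draw the MDP at random and bound the Bayes risk from below. The gradient has coordinates $\mathbb E[a_tR]$.

**Hidden Counter, for (i).** Set
$$w=\lfloor(S/\log S)^{1/4}\rfloor,\quad\Gamma=\Big\lfloor\frac{S}{8w+3}\Big\rfloor,\quad k=\alpha w^2,\quad M=\lceil N/k\rceil,\quad\omega=\frac{\pi}{4w},$$
where $\alpha>0$ is a small universal constant. After step 1 come $M$ consecutive slots of $w^2$ steps each. These end before step $T$ when $T\ge C(N+\sqrt S)$. Each step $t$ in a slot has an independent uniform hidden sign $y_t$.

A waiting rollout enters slot $m$ with probability $1/(M-m+1)$, so it enters exactly one slot, chosen uniformly. On entry it receives a counter modulo $8w$, with initial value $x_0$ uniform on $\{-w,\dots,w\}$. Each step of the slot adds $y_ta_t$ to the counter. With final counter $x$, the rollout finishes with outcome 1 with probability $(1+\sin\omega x)/2$, and with outcome 0 otherwise. The outcome is stored and paid at step $T$.

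Every state after step 1 also carries a fresh uniform label from $\{1,\dots,\Gamma\}$. There are at most $(8w+3)\Gamma\le S$ states per step. The MDP is diffuse because $\Gamma\ge\sqrt S$ for large $S$. Finally, at each step the pairs (counter, label) are renamed by an independent uniform hidden permutation.

For $t$ in a slot, factorizing $\mathbb E[a_te^{\mathrm i\omega x}]$ gives
$$\mathbb E[a_tR]=y_t\mu,\qquad\mu=\frac{\mathbb E[\cos\omega x_0]\,\sin\omega\,\cos^{w^2-1}\omega}{2M}\ge\frac1{10Mw}.$$
Here we used $\cos\omega x_0\ge2^{-1/2}$, $\sin\omega\ge1/(2w)$ and $\cos^{w^2-1}\omega\ge1-\pi^2/32$.

The actions and slot choices are independent of the signs. Because of the permutations, the remaining data inform us about the signs of a slot only through two things: the outcomes of its rollouts, and which pairs of them coincide at each step.

Each counter value has probability at most $1/(2w+1)$. So each coincidence has probability at most $1/((2w+1)\Gamma)\le8/S$, and its indicator has entropy at most $C\log S/S$. On average a slot holds at most $k$ rollouts and at most $k^2/2$ pairs. The signs are independent, so
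$$\sum_{t\in\text{slot}}I(y_t;\text{data})\le k+Cw^2k^2\frac{\log S}{S}\le(\alpha+C\alpha^2)w^2\le\frac{w^2}{4}$$
for small $\alpha$.

Pinsker's inequality gives $\mathbb E\big[\mathbb E[y_t|\text{data}]^2\big]\le2I(y_t;\text{data})$. The expected posterior variances of the signs in a slot therefore sum to at least $w^2/2$. The Bayes risk is at least
$$M\cdot\frac{w^2}{2}\cdot\mu^2\ge\frac1{200M}\ge c\min\Big\{1,\frac{\sqrt{S/\log S}}N\Big\}.\qquad\square$$

**Rare Streaks, for (ii).** Use $N$ consecutive slots of $h=\lceil\log_2(2N)\rceil$ steps. Put $p=2^{-h}$, so that $1/(4N)\le p\le1/(2N)$. Slot $m$ has an independent uniform hidden bit $y_m$.

An unfinished rollout that plays $+1$ throughout slot $m$ finishes with outcome $y_m$, paid at step $T$. A rollout that never finishes receives 0. Four states suffice: streak intact, streak broken, and the two finished states.

For $t$ in slot $m$,
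$$\mathbb E[a_tR]=(1-p)^{m-1}p\,(y_m-\bar V_m),$$
where $\bar V_m$ is the value of leaving the slot unfinished and does not depend on $y_m$. Also $(1-p)^{m-1}\ge1/2$.

With probability at least $1-Np\ge1/2$, no rollout finishes in slot $m$. In that case $y_m$ remains uniform given the data and all the other bits. The Bayes risk is therefore at least
$$Nh\cdot\frac12\cdot\frac14\cdot\Big(\frac p2\Big)^2\ge\frac{h}{512N}.\qquad\square$$
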